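# Sharp oracle inequalities for Schrödinger potential estimation on the path space

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimation of the Schrödinger potential that steers an Ornstein-Uhlenbeck process from Gaussian noise to an unknown target distribution in $\mathbb R^d$. For a $D$-parametric class of log-potentials, the known oracle inequality concerns the terminal marginal only and needs a long time horizon. Its remainder is at least of order $Dd\log^2 n/n$, and it slows down to $n^{-1/2}$ under misspecification. We construct an explicit log-potential whose excess Kullback-Leibler (KL) risk for the *entire path measure* is $\mathcal O(D\log n/n)$ with high probability. The bound holds for every horizon, has leading constant one under arbitrary misspecification, and requires only that the target have finite entropy and second moment. In the long-horizon regime studied earlier, the dimension enters through a logarithm only. We also bound the error of the potential itself, sharpen the oracle inequality for the terminal marginal, and prove a matching minimax lower bound. The main tool is a dimension-free spectral gap inequality for Schrödinger bridges with a Gaussian initial law.

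## 1 Introduction

The Schrödinger bridge between densities $\rho_0$ and $\rho_T^*$ is the path measure $\mathsf P^*$ that has these endpoint marginals and is closest in KL-divergence to the law $\mathsf P^0$ of a reference process started from $\rho_0$ [Léonard, 2014]. It belongs to the family

$$
\frac{\mathrm d\mathsf P^\psi}{\mathrm d\mathsf P^0}=\frac{e^{\psi(X_T)}}{h_\psi(X_0)},\qquad h_\psi(x)=\mathbb E^0\big[e^{\psi(X_T)}\,\big|\,X_0=x\big], \tag{1}
$$

indexed by log-potentials $\psi$. Each $\mathsf P^\psi$ is the law of a controlled diffusion [Dai Pra, 1991], and we denote its terminal density by $\rho_T^\psi$. In generative modelling, $\rho_0$ is standard Gaussian and the log-potential $\psi^*$ of the bridge must be learnt from i.i.d. samples $Y_1,\dots,Y_n\sim\rho_T^*$.

Our starting point is Theorem 1 of [Anonymous, 2025]. It deals with an Ornstein-Uhlenbeck reference process with drift rate $b$ and a bounded sub-Gaussian target. The class $\Psi$ is Lipschitz in a $D$-dimensional parameter, and its elements are bounded by $M$ from above and by a quadratic function with coefficient $\Lambda$ from below. Let $\Delta_T=\inf_{\psi\in\Psi}\mathsf{KL}(\rho_T^*,\rho_T^\psi)$. For a sufficiently long horizon (in particular, $bT\geqslant5+\log d$), the maximum likelihood estimate $\widehat\psi$ satisfies, with probability at least $1-2\delta$,

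$$
\mathsf{KL}(\rho_T^*,\rho_T^{\widehat\psi})-\Delta_T\lesssim\sqrt{\Upsilon_0\Delta_T}+\Upsilon_0, \tag{2}
$$

$$
\Upsilon_0=(\Lambda d+M+d)\Big(d+\log\frac{RLn}{\delta}+(M\vee\log\Lambda)\sqrt d\,e^{-bT}\Big)\frac{D\log n}{n}.
$$

Here $R$ and $L$ are the constants from Assumption 4 below.

The bound (2) makes no statement about the potential or the path measure. It also excludes short horizons, for which the endpoints of the bridge are strongly dependent. We address both issues and obtain a smaller remainder.

**Contribution** Our main result is an oracle inequality with leading constant one for the KL-divergence between path measures.

- We define a log-sum-exp combination $\widetilde\psi$ of elements of $\Psi\cup\{0\}$ such that, for any $T>0$, with probability at least $1-\delta$,
$$
\mathsf{KL}(\mathsf P^*,\mathsf P^{\widetilde\psi})\leqslant\inf_{\psi\in\Psi}\mathsf{KL}(\mathsf P^*,\mathsf P^\psi)+\Upsilon(n,\delta)
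$$
(Theorem 1). Under the conditions of (2), with $M$, $L$, and $R$ fixed,
$$
\Upsilon(n,\delta)\lesssim\frac{D\log(nd)+\log n\,\log(1/\delta)}{n}.
$$
The theorem itself needs neither a bounded or sub-Gaussian target nor a lower bound on the log-potentials.
- For sub-Gaussian targets, the path and terminal KL-risks are equivalent up to an explicit factor, and $\widetilde\psi$ estimates the true log-potential (Theorem 2).
- The same aggregation scheme improves (2) in its original loss. The horizon condition and the square-root term disappear, and $D$ is no longer multiplied by $d$ (Theorem 3).
- The rate $D\log n/n$ in Theorem 1 is minimax optimal. In high dimension, so is its dependence on the horizon (Theorem 4).

**Paper structure** Section 2 reviews earlier work and Section 3 fixes notation. The results are stated in Section 4, and Section 5 outlines the main argument. Complete proofs are given in Appendices A–D.

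## 2 Related work

**Estimation of the terminal marginal** A later version of [Anonymous, 2025], namely [Puchkin et al., 2025], allows any horizon but requires $\rho_0$ to have compact support. Its bound keeps the form (2), with a remainder of order $Dd(\sqrt d+\log n)\log n/n$. Patarusau et al. [2026] treat a Gaussian $\rho_0$ and targets concentrated near a subspace. They need $bT$ to grow with $n$ and $d$, and they leave lower bounds open.

**Estimation of the bridge** Korotin et al. [2024] obtain the rate $n^{-1/2}$ for compactly supported marginals. The bound of Pooladian and Niles-Weed [2024] deteriorates near the terminal time. The result closest to ours is that of Puchkin et al. [2026]. They prove an analogue of (2) for the path risk, with rate $Dd\log^3n/n$ when the approximation error is small. They assume that $\rho_0$ has compact support, that $bT\gtrsim\log\log n$, and that $\psi^*$ obeys two-sided bounds. These three papers allow $\rho_0$ to be unknown, which we do not.

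**Stability of entropic optimal transport** Delalande [2022] and Chizat et al. [2024] derive strong concavity of the semi-dual objective for compactly supported marginals from the Prékopa-Leindler inequality. Our Lemma B.2 is a noncompact, dimension-free statement of the same type. Its proof uses the $L_2$ duality method, as in [Cordero-Erausquelin et al., 2004]. Chiarini et al. [2024] bound the KL-divergence between entropic plans by that between their marginals plus a squared Wasserstein distance. This gives a comparison like (10) below under a Talagrand inequality, which we do not assume.

**Aggregation** Progressive mixtures [Yang and Barron, 1999, Catoni, 2004] are the classical route to oracle inequalities with leading constant one. The recursion (7) is the Soft-Bayes rule of Orseau et al. [2017]. Its high-probability analysis in Lemma D.1 follows the shifted-loss idea of van der Hoeven et al. [2023], and we claim no novelty for that lemma. The link between mixability and curvature of a loss is due to van Erven et al. [2012]. The new ingredient is that the Schrödinger path loss is mixable for every horizon, with a dimension-free constant.

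## 3 Preliminaries and notations

**Multivariate Ornstein-Uhlenbeck process** The reference process solves $\mathrm dX_t=b(m-X_t)\,\mathrm dt+\Sigma^{1/2}\mathrm dW_t$. Given $X_0=x$, its endpoint has the law $\mathcal N(m_T(x),\Sigma_T)$, where

$$
m_T(x)=(1-e^{-bT})m+e^{-bT}x,\qquad \Sigma_T=\frac{1-e^{-2bT}}{2b}\Sigma .
$$

For $b=0$ we set $\Sigma_T=T\Sigma$. We write $\mathcal T_Tg(x)=\mathbb E^0[g(X_T)\,|\,X_0=x]$, so that $h_\psi=\mathcal T_Te^\psi$. For $b>0$, $\mathcal T_\infty g$ is the mean of $g$ under the stationary law $\rho_\infty=\mathcal N(m,\Sigma/(2b))$. Put

$$
A=e^{-bT}\Sigma_T^{-1/2},\qquad a=\|A\|,\qquad Z=\Sigma_T^{-1/2}\big(X_T-m_T(X_0)\big).
$$

**Log-potentials** A log-potential is a measurable function $\psi:\mathbb R^d\to[-\infty,\infty)$ such that $0<h_\psi<\infty$ and $\log h_\psi\in L_1(\rho_0)$. By Lemma B.1, any real-valued measurable function bounded from above qualifies. We denote expectation under $\mathsf P^\psi$ by $\mathbb E^\psi$. Up to a Gaussian factor, $h_\psi$ is a Laplace transform. Hence it is smooth, and

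$$
\nabla\log h_\psi(x)=A\,\mathbb E^\psi[Z\,|\,X_0=x],\qquad \nabla^2\log h_\psi(x)=A\,\mathrm{Cov}^\psi(Z\,|\,X_0=x)A-A^2. \tag{3}
$$

Adding a constant to $\psi$ does not change $\mathsf P^\psi$. We use the normalization

$$
\overline\psi=\psi-G(\psi),\qquad G(\psi)=\mathbb E\log h_\psi(X_0).
$$

**The Schrödinger bridge** Let $c\geqslant0$ be a cost in $L_1(\mu\otimes\nu)$. The entropic transport problem between $\mu$ and $\nu$ then has a unique solution. It is the only coupling whose $\mu\otimes\nu$-density has the form $e^{f(x)+g(y)-c(x,y)}$, and the functions $f$ and $g$ are integrable [Nutz, 2021, Theorem 4.2].

Take $c(x,y)=\|\Sigma_T^{-1/2}(y-m_T(x))\|^2/2$. Under Assumption 2 below, we obtain $\mathsf P^*=\mathsf P^{\psi^*}$ for the log-potential $\psi^*=g+\log\rho_T^*\in L_1(\rho_T^*)$. Here $h_{\psi^*}$ is finite almost everywhere, and hence everywhere by convexity of Laplace transforms. As in [Korotin et al., 2024], (1) gives

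$$
\mathsf{KL}(\mathsf P^*,\mathsf P^\psi)=\mathbb E\big[\overline{\psi^*}(Y)-\psi(Y)\big]+G(\psi). \tag{4}
$$

**Other notations** Throughout, $Y\sim\rho_T^*$ is independent of the sample, and expectations over $Y$ are conditional on the sample. Matrix norms are operator norms unless marked as Frobenius. We assume that $n\geqslant2$. The target is called sub-Gaussian if

$$
\mathbb Ee^{u^\top Y}\leqslant e^{\mathtt v^2\|u\|^2/2}\quad\text{for all }u\in\mathbb R^d. \tag{5}
$$

Averaging (5) over $u\sim\mathcal N(0,I_d/(2\mathtt v^2))$ gives $\mathbb Ee^{\|Y\|^2/(4\mathtt v^2)}\leqslant2^{d/2}$.

## 4 Main results

We impose four assumptions. All of them follow from the conditions of (2).

**Assumption 1.** *The reference process is the one from Section 3, with $b\geqslant0$, $m\in\mathbb R^d$, $\Sigma\succ0$, and $X_0\sim\mathcal N(0,I_d)$.*

**Assumption 2.** *The target satisfies $\mathbb E\|Y\|^2\leqslant\mu_2<\infty$ and $\int\rho_T^*\log\rho_T^*<\infty$.*

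**Assumption 3.** *The class $\Psi$ consists of real-valued log-potentials, and there is $K\geqslant0$ such that $\overline\psi\leqslant K$ for all $\psi\in\Psi$.*

The conditions of (2) include $\psi\leqslant M$ and $\mathcal T_\infty\psi=0$. We check in Appendix B that these two alone imply Assumption 3 with

$$
K=\big(\sqrt M+a\,W_2(\rho_0,\rho_\infty)\big)^2, \tag{6}
$$

where $W_2$ is the Wasserstein distance. For a stationary reference process, this gives $K=M$ for all $T$ and $d$.

**Assumption 4.** *$\Psi=\{\psi_\theta:\theta\in\Theta\}$ with $\Theta\subseteq[-R,R]^D$, and there is $L>0$ such that*

$$
|\psi_\theta(y)-\psi_{\theta'}(y)|\leqslant L(1+\|y\|^2)\|\theta-\theta'\|_\infty\quad\text{for all }y\in\mathbb R^d\text{ and }\theta,\theta'\in\Theta.
$$

Let us describe the estimate. Given positive functions $f_0,f_1,\dots,f_N$, put $g_j=(1-1/n)f_j+f_0/n$ and $w_{1,j}=1/N$ for $1\leqslant j\leqslant N$. For $i=1,\dots,n$, define

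$$
q_i=\sum_{j=1}^Nw_{i,j}\,g_j,\qquad w_{i+1,j}=w_{i,j}\,\frac{q_i(Y_i)+g_j(Y_i)}{2q_i(Y_i)}. \tag{7}
$$

The weights sum to one at every step. Hence $\mathsf{Agg}(f_0;f_1,\dots,f_N)=n^{-1}\sum_{i=1}^nq_i$ is a convex combination of $f_0,\dots,f_N$.

For any $\varepsilon>0$, the set $\Theta$ contains an $\varepsilon$-net in the $\ell_\infty$-norm with $N\leqslant(1+2R/\varepsilon)^D$ points. Let $\psi_1,\dots,\psi_N$ be the corresponding log-potentials. For a temperature $\kappa\geqslant1$, our estimate is

$$
\widetilde\psi=\kappa\log\mathsf{Agg}\big(1;\,e^{\overline\psi_1/\kappa},\dots,e^{\overline\psi_N/\kappa}\big). \tag{8}
$$

**Theorem 1.** *Let Assumptions 1–4 hold and let $T>0$ be arbitrary. Put*

$$
\kappa_0=1+7a^2+4a\sqrt K,\qquad S=2+\mu_2+2\|m\|^2+2d+4\|\Sigma_T\|(d+2K).
$$

*Define $\widetilde\psi$ by (8) with $\varepsilon=1/(LSn)$ and any $\kappa\geqslant\kappa_0$. Then, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

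$$
\mathsf{KL}(\mathsf P^*,\mathsf P^{\widetilde\psi})\leqslant\Delta+\Upsilon(n,\delta),\qquad \Delta=\inf_{\psi\in\Psi}\mathsf{KL}(\mathsf P^*,\mathsf P^\psi), \tag{9}
$$

*where*

$$
\Upsilon(n,\delta)=\frac{\kappa\big(3+2D\log(1+2LRSn)\big)+8\big(K+\kappa(2+\log n)\big)\log(1/\delta)}{n}.
$$

For given $a$ and $K$, the dimension appears only under a logarithm. To compare with (2), let hidden constants depend on $\Sigma$, $m$, $b$, and $\mathtt v$, as they do there. The condition $bT\geqslant5+\log d$ gives $a\lesssim1/d$, while $W_2(\rho_0,\rho_\infty)\lesssim\sqrt d$. Hence $K\lesssim M+1$ and $\kappa_0-1\lesssim(1+\sqrt M)/d$. This yields the rate announced in the introduction.

The next theorem relates the path risk to the terminal risk and to the error of the potential.

**Theorem 2.** *In the setting of Theorem 1, suppose that one of the following holds:*

*(a) $\overline{\psi^*}\leqslant K$;*

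*(b) the target satisfies (5) and $\kappa\geqslant1+146a^2\mathtt c^2+24a\mathtt c\sqrt{1+d+K}$, where $\mathtt c^2=1+\|\Sigma_T^{-1}\|(1+\mathtt v^2+\|m\|^2)$.*

*Then every $\psi\in\Psi$ satisfies*

$$
\mathsf{KL}(\rho_T^*,\rho_T^\psi)\leqslant\mathsf{KL}(\mathsf P^*,\mathsf P^\psi)\leqslant\kappa\,\mathsf{KL}(\rho_T^*,\rho_T^\psi). \tag{10}
$$

*Moreover, with probability at least $1-\delta$,*

$$
\mathbb E\,\frac{|\widetilde\psi(Y)-\overline{\psi^*}(Y)|^2}{2\kappa+|\widetilde\psi(Y)-\overline{\psi^*}(Y)|}\leqslant\Delta+\Upsilon(n,\delta). \tag{11}
$$

In particular, $\Delta\leqslant\kappa\Delta_T$. Under the conditions of (2), case (b) applies with $\kappa=1+\mathcal O(\sqrt{M+d}/d)$. Thus (10) also turns (2) into a path-space guarantee for the maximum likelihood estimate, with no assumption on $\psi^*$. If $\Delta=0$, then (11) and the Cauchy-Schwarz inequality give

$$
\|\widetilde\psi-\overline{\psi^*}\|_{L_1(\rho_T^*)}\leqslant\sqrt{2\kappa\Upsilon(n,\delta)}+\Upsilon(n,\delta).
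$$

If only the terminal marginal is of interest, one can aggregate densities instead.

**Theorem 3.** *Let Assumptions 1–4 and (5) hold, and let $T>0$. Take $\varepsilon=1/(L(K+d)n)$ and $\breve\rho_T=\mathsf{Agg}(\rho_T^0;\rho_T^{\psi_1},\dots,\rho_T^{\psi_N})$. Then, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathsf{KL}(\rho_T^*,\breve\rho_T)\leqslant\Delta_T+\frac{2D\log\big(1+2LR(K+d)n\big)+C(K+d+\log n)\log(e/\delta)}{n}.
$$

*The constant $C$ depends only on upper bounds for $\|\Sigma_T\|$, $\|\Sigma_T^{-1}\|$, $\|m\|$, and $\mathtt v$. The claim remains true for any $\rho_0$ supported in a centered ball, with $C$ also depending on its radius.*

Theorem 3 sharpens both (2) and the oracle inequality of Puchkin et al. [2025]. To sample from $\breve\rho_T$, one draws a log-potential according to the mixture weights and runs the corresponding diffusion.

For the lower bound, take the stationary reference process with $b=1/2$, $m=0$, and $\Sigma=I_d$. Then $1+a^2=1/(1-e^{-T})$, and $\kappa_0$ is of this order when $K=1$.

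**Theorem 4.** *For this reference process, there are absolute constants $c,C>0$ with the following property. Let $T>0$. Suppose that either $\varsigma=1$ and $d\geqslant1$, or $\varsigma=1-e^{-T}$ and $d\geqslant CD\log n$. If $n\varsigma^2\geqslant CD$, then there is a class $\Psi$ such that:*

- *Assumption 4 holds with $L=2$ and $R=1$;*
- *every $\psi\in\Psi$ satisfies $|\psi|\leqslant1$ and $\mathcal T_\infty\psi=0$, and $\rho_T^\psi$ is bounded and satisfies (5) with $\mathtt v^2=e$;*
- *for any estimate $\breve{\mathsf P}$, there is a target $\rho_T^*\in\{\rho_T^\psi:\psi\in\Psi\}$ for which, with probability at least $1/2$,*

$$
\mathsf{KL}(\mathsf P^*,\breve{\mathsf P})\geqslant\frac{cD}{n\varsigma}\log\frac{n\varsigma^2}{D}.
$$

Fix $\delta$, let $d$ be at most polynomial in $n$, and let $D\leqslant\varsigma^2\sqrt n$. Then Theorems 1 and 4 match up to a constant factor for all $T\geqslant1$. When $d\geqslant CD\log n$, they also match for short horizons, at the rate $D\log n/(n(1-e^{-T}))$.

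We do not claim optimality in $K$ or $\delta$. The guarantees are statistical: our estimates need not belong to the model, and the net they use is exponentially large in $D$.

## 5 Proof sketch of Theorem 1

The full argument is given in Appendix A. It has three steps.

**Step 1: hidden convexity.** The obstacle is the nonlinear term $G$ in (4). Along a segment of positive functions $f$, the second derivative of $\exp\{G(\kappa\log f)/\kappa\}$ is non-negative provided that

$$
\mathrm{Var}^\psi\big(u(X_T)\big)\leqslant\kappa\,\mathbb E^\psi\,\mathrm{Var}^\psi\big(u(X_T)\,\big|\,X_0\big)\quad\text{for all bounded measurable }u, \tag{12}
$$

where $\psi=\kappa\log f$. We prove this spectral gap inequality whenever $\overline\psi\leqslant K$ and $\kappa\geqslant\kappa_0$. The Hessian of $\log h_\psi$ may be large, but integration by parts replaces it with the gradient, which admits a dimension-free bound. As a result, $G(\widetilde\psi)\leqslant0$ whatever the aggregation weights are.

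**Step 2: $\varepsilon$-net argument.** By Jensen's inequality, the risk (4) is Lipschitz in $\theta$. Passing to the net costs at most $1/n$.

**Step 3: aggregation.** After Step 1, the excess risk is at most $\kappa$ times an excess logarithmic loss. For that loss, the scheme (7) pays $2\log N/n$, and the range of the loss multiplies only $\log(1/\delta)/n$.

## A Proof of Theorem 1

We may assume that $\Delta<\infty$. The lemmas used here are stated in Appendices B and D.

**Step 1: hidden convexity.** Let $\psi$ be any log-potential with $\overline\psi\leqslant K$. Apply Lemma B.1 to $\overline\psi$ with $c=K$, and note that $\mathbb EU^2(X_0)=2K$. Put $s^2=a^2(4a^2+2K)$. Then (15) and (17) with $r=1/(4a^2+2K)$ give

$$
\mathbb E\exp\big\{\|\nabla\log h_\psi(X_0)\|^2/s^2\big\}\leqslant e^2.
$$

Since $1+a^2+2\sqrt2\,s\leqslant\kappa_0\leqslant\kappa$, Lemma B.2 shows that (12) holds for $\psi$.

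We claim that the set

$$
\mathcal F=\big\{f:\mathbb R^d\to(0,e^{K/\kappa}]\ \text{measurable}\ :\ G(\kappa\log f)\leqslant0\big\}
$$

is convex. Let $f$ lie on a segment with endpoints in $\mathcal F$, and put $\psi=\kappa\log f$. If $G(\psi)>0$, then $\overline\psi\leqslant\psi\leqslant K$, so (12) holds. Lemma B.3 therefore applies and proves the claim.

The functions $1,e^{\overline\psi_1/\kappa},\dots,e^{\overline\psi_N/\kappa}$ belong to $\mathcal F$. Hence $G(\widetilde\psi)\leqslant0$.

**Step 2: $\varepsilon$-net argument.** For $\psi,\psi'\in\Psi$, we have $h_\psi(x)/h_{\psi'}(x)=\mathbb E^{\psi'}[e^{(\psi-\psi')(X_T)}\,|\,X_0=x]$. Jensen's inequality gives

$$
\log\frac{h_{\psi'}(x)}{h_\psi(x)}\leqslant\mathbb E^{\psi'}\big[(\psi'-\psi)(X_T)\,\big|\,X_0=x\big]. \tag{13}
$$

By (16) and Jensen's inequality, $\mathbb E^{\psi'}\|Z\|^2\leqslant2d+4K$. Consequently,

$$
\mathbb E^{\psi'}\|X_T\|^2\leqslant2\|m\|^2+2d+4\|\Sigma_T\|(d+2K).
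$$

Let $\psi'$ correspond to the net point closest to the parameter of $\psi$. Then (4), (13), and Assumption 4 yield

$$
\mathsf{KL}(\mathsf P^*,\mathsf P^{\psi'})\leqslant\mathsf{KL}(\mathsf P^*,\mathsf P^\psi)+L\varepsilon\big(2+\mu_2+\mathbb E^{\psi'}\|X_T\|^2\big)\leqslant\mathsf{KL}(\mathsf P^*,\mathsf P^\psi)+\frac1n .
$$

Thus some non-random index $j$ satisfies $\mathbb E[\overline{\psi^*}(Y)-\overline\psi_j(Y)]\leqslant\Delta+1/n$.

**Step 3: aggregation.** Apply Lemma D.1 to this index and the functions in (8), with $V\equiv\tau=K/\kappa$. With probability at least $1-\delta$,

$$
\mathbb E\big[\overline\psi_j(Y)-\widetilde\psi(Y)\big]\leqslant\frac{\kappa(2+2\log N)+8\big(K+\kappa(2+\log n)\big)\log(1/\delta)}n .
$$

Since $\log N\leqslant D\log(1+2LRSn)$ and $\kappa\geqslant1$, Step 2 gives

$$
\mathbb E\big[\overline{\psi^*}(Y)-\widetilde\psi(Y)\big]\leqslant\Delta+\Upsilon(n,\delta). \tag{14}
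$$

Together with (4) and $G(\widetilde\psi)\leqslant0$, this proves (9). $\square$

## B Properties of the Ornstein-Uhlenbeck operator

The first lemma is a version of the gradient estimate of Hamilton [1993].

**Lemma B.1.** *Let $\psi\leqslant c$ and $h_\psi>0$, and put $U=\sqrt{2(c-\log h_\psi)}$. Then, for all $x,x'\in\mathbb R^d$ and $0\leqslant r\leqslant1/(4a^2)$,*

$$
\|\nabla\log h_\psi(x)\|\leqslant aU(x),\qquad|U(x)-U(x')|\leqslant\|A(x-x')\|, \tag{15}
$$

$$
\mathbb E^\psi\big[e^{\|Z\|^2/4}\,\big|\,X_0=x\big]\leqslant2^{d/2}e^{U^2(x)/2}, \tag{16}
$$

$$
\mathbb Ee^{rU^2(X_0)}\leqslant\exp\big\{2r\big(a^2+\mathbb EU^2(X_0)\big)\big\}. \tag{17}
$$

Let us deduce (6). Suppose that $\psi\leqslant M$ and $\mathcal T_\infty\psi=0$, and take $c=M$. Since $\log h_\psi\geqslant\mathcal T_T\psi$ and $\rho_\infty$ is invariant, $\|U\|^2_{L_2(\rho_\infty)}\leqslant2M$. By (15), $\|U\|_{L_2(\rho_0)}\leqslant\sqrt{2M}+aW_2(\rho_0,\rho_\infty)$. It remains to note that $\overline\psi\leqslant M-G(\psi)=\|U\|_{L_2(\rho_0)}^2/2$.

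The second lemma is our spectral gap inequality.

**Lemma B.2.** *Let $s>0$, and let $\psi$ be a log-potential with $\mathbb E\exp\{\|\nabla\log h_\psi(X_0)\|^2/s^2\}\leqslant e^2$. Then (12) holds for every $\kappa\geqslant1+a^2+2\sqrt2\,s$.*

The third one converts (12) into a global statement.

**Lemma B.3.** *Let $\kappa\geqslant1$. Let $\phi_0,\phi_1$ be log-potentials with $G(\phi_0)\leqslant0$ and $G(\phi_1)\leqslant0$, at least one of them real-valued. Put*

$$
\phi_\lambda=\kappa\log\big((1-\lambda)e^{\phi_0/\kappa}+\lambda e^{\phi_1/\kappa}\big),\qquad0\leqslant\lambda\leqslant1.
$$

*Suppose that (12) holds for $\phi_\lambda$ whenever $G(\phi_\lambda)>0$. Then $G(\phi_\lambda)\leqslant0$ for all $\lambda$. If, in addition, $G(\phi_0)=0$, then*

$$
\mathbb E^{\phi_0}\exp\big\{(\phi_1-\phi_0)(X_T)/\kappa\big\}\leqslant1. \tag{18}
$$

### B.1 Proof of Lemma B.1

Given $X_0=x$, the law of $Z$ under $\mathsf P^\psi$ has a density with respect to $\mathcal N(0,I_d)$ bounded by $e^c/h_\psi(x)=e^{U^2(x)/2}$. This gives (16).

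Let $\mu$ be the mean of this law. By Jensen's inequality,

$$
e^{\|\mu\|^2}\leqslant\mathbb E^\psi[e^{\mu^\top Z}\,|\,X_0=x]\leqslant e^{U^2(x)/2+\|\mu\|^2/2},
$$

so $\|\mu\|\leqslant U(x)$. By (3), $\nabla\log h_\psi=A\mu$. Either $\psi=c$ almost everywhere and $U\equiv0$, or $U>0$ everywhere and $\nabla U=-A\mu/U$. In both cases (15) follows.

Since $U$ is $a$-Lipschitz, Gaussian concentration gives $\mathbb Ee^{tU(X_0)}\leqslant e^{t\mathbb EU(X_0)+t^2a^2/2}$ for all real $t$. Averaging over $t\sim\mathcal N(0,2r)$, we obtain

$$
\mathbb Ee^{rU^2(X_0)}\leqslant(1-2ra^2)^{-1/2}\exp\Big\{\frac{r(\mathbb EU(X_0))^2}{1-2ra^2}\Big\}.
$$

This implies (17), because $2ra^2\leqslant1/2$. $\square$

### B.2 Proof of Lemma B.2

Put $F(x)=\mathbb E^\psi[u(X_T)\,|\,X_0=x]$, $\mathcal V=\mathbb E^\psi\mathrm{Var}^\psi(u(X_T)\,|\,X_0)$, and $H=\log h_\psi$. Below, functions of $x$ are evaluated at $X_0\sim\mathcal N(0,I_d)$. By the law of total variance, it suffices to prove that $\mathrm{Var}(F)\leqslant(a^2+2\sqrt2\,s)\mathcal V$.

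**Step 1: duality.** Let $\mathcal L\varphi=\mathrm{Tr}\,\nabla^2\varphi-x^\top\nabla\varphi$. Non-constant Hermite polynomials are eigenfunctions of $\mathcal L$ with non-zero eigenvalues. Multiplying them by smooth cutoffs shows that $\mathcal LC_c^\infty$ is dense in the space of centered functions in $L_2(\rho_0)$. Hence

$$
\mathrm{Var}(F)=\sup\big\{(\mathbb E[F\mathcal L\varphi])^2:\ \varphi\in C_c^\infty,\ \mathbb E(\mathcal L\varphi)^2=1\big\}.
$$

Fix such a $\varphi$. The integrated Bochner identity reads

$$
\mathbb E\|\nabla^2\varphi\|_{\mathrm F}^2+\mathbb E\|\nabla\varphi\|^2=\mathbb E(\mathcal L\varphi)^2=1. \tag{19}
$$

We have $\nabla F(x)=A\,\mathrm{Cov}^\psi(Z,u(X_T)\,|\,X_0=x)$. Integration by parts, the Cauchy-Schwarz inequality, (3), and (19) give

$$
\begin{aligned}
(\mathbb E[F\mathcal L\varphi])^2&=\Big(\mathbb E\,\mathrm{Cov}^\psi\big(\nabla\varphi^\top AZ,\,u(X_T)\,\big|\,X_0\big)\Big)^2\\
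&\leqslant\mathcal V\;\mathbb E\big[\nabla\varphi^\top(A^2+\nabla^2H)\nabla\varphi\big]\leqslant\mathcal V\,\Big(a^2+\mathbb E\big[\nabla\varphi^\top\nabla^2H\,\nabla\varphi\big]\Big).
\end{aligned}
$$

**Step 2: removing the Hessian.** Apply the identity $\mathbb E[\nabla g^\top\nabla\varphi]=-\mathbb E[g\mathcal L\varphi]$ to $g=\nabla H^\top\nabla\varphi$. This yields

$$
\mathbb E\big[\nabla\varphi^\top\nabla^2H\,\nabla\varphi\big]=-\mathbb E\big[(\nabla H^\top\nabla\varphi)\mathcal L\varphi\big]-\mathbb E\big[\nabla H^\top\nabla^2\varphi\,\nabla\varphi\big]\leqslant2\sqrt{\mathbb E\big[\|\nabla H\|^2\|\nabla\varphi\|^2\big]}.
$$

The last step uses the Cauchy-Schwarz inequality and (19).

**Step 3: logarithmic Sobolev inequality.** For $g\geqslant0$, let $\mathrm{Ent}(g)=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg$. The entropy inequality states that $\mathbb E[\Phi g]\leqslant\mathrm{Ent}(g)+\mathbb Eg\,\log\mathbb Ee^\Phi$. The inequality of Gross [1975] states that $\mathrm{Ent}(f^2)\leqslant2\mathbb E\|\nabla f\|^2$.

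Take $\Phi=\|\nabla H\|^2/s^2$, $f=\|\nabla\varphi\|$, and $g=f^2$. Since $\|\nabla f\|\leqslant\|\nabla^2\varphi\|_{\mathrm F}$ almost everywhere,

$$
\mathbb E\big[\|\nabla H\|^2\|\nabla\varphi\|^2\big]\leqslant s^2\big(2\mathbb E\|\nabla^2\varphi\|_{\mathrm F}^2+2\mathbb E\|\nabla\varphi\|^2\big)=2s^2.
$$

Combining the three steps completes the proof. $\square$

### B.3 Proof of Lemma B.3

Write $f_\lambda=e^{\phi_\lambda/\kappa}$, $h_\lambda=h_{\phi_\lambda}$, and $\Gamma(\lambda)=G(\phi_\lambda)$. Since $\kappa\geqslant1$,

$$
(1-\lambda)^\kappa h_0+\lambda^\kappa h_1\leqslant h_\lambda\leqslant(1-\lambda)h_0+\lambda h_1. \tag{20}
$$

Hence $\phi_\lambda$ is a log-potential, and $\Gamma$ is continuous on $[0,1]$ by dominated convergence.

For $\lambda\in(0,1)$, the function $u=(f_1-f_0)/f_\lambda$ is bounded, and

$$
\Gamma(\lambda+t)-\Gamma(\lambda)=\mathbb E\log\mathbb E^{\phi_\lambda}\big[(1+tu(X_T))^\kappa\,\big|\,X_0\big].
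$$

We may therefore differentiate twice at $t=0$. With all moments of $u=u(X_T)$ taken under $\mathsf P^{\phi_\lambda}$, we get $\Gamma'=\kappa\,\mathbb Eu$ and $\Gamma''=\kappa^2\,\mathbb E\,\mathrm{Var}(u\,|\,X_0)-\kappa\,\mathbb Eu^2$. Thus

$$
\big(e^{\Gamma/\kappa}\big)''=e^{\Gamma/\kappa}\big(\kappa\,\mathbb E\,\mathrm{Var}(u\,|\,X_0)-\mathrm{Var}(u)\big).
$$

Suppose that the open set $\{\Gamma>0\}$ is non-empty, and take one of its component intervals. By (12), $e^{\Gamma/\kappa}$ is convex on this interval. It equals one at both endpoints, so it cannot exceed one inside. This contradiction proves that $\Gamma\leqslant0$.

Now let $\Gamma(0)=0$ and put $\xi=\mathbb E^{\phi_0}[(f_1/f_0)(X_T)\,|\,X_0]\geqslant0$. Bernoulli's inequality gives $h_\lambda(X_0)/h_0(X_0)\geqslant1+\kappa\lambda(\xi-1)$. For $0<\lambda\leqslant1/(2\kappa)$, it follows that

$$
0\geqslant\frac{\Gamma(\lambda)}\lambda\geqslant\mathbb E\,\frac{\log(1+\kappa\lambda(\xi-1))}{\lambda}.
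$$

The integrand is at least $-2\kappa$. Letting $\lambda\to0$ and using Fatou's lemma, we obtain $\mathbb E\xi\leqslant1$, which is (18). $\square$

## C Proofs of Theorems 2–4

### C.1 Proof of Theorem 2

**Step 1: spectral gap along a segment.** Fix $\psi\in\Psi\cup\{0\}$, and let $\phi_0=\overline\psi$ and $\phi_1=\overline{\psi^*}$. We verify the hypothesis of Lemma B.3. In case (a), $\phi_\lambda\leqslant K$, so the hypothesis follows from Step 1 of Appendix A.

Consider case (b). The definition of $Z$ gives

$$
\frac{\|Z\|^2}{36\mathtt c^2}\leqslant\frac13\Big(\frac{\|X_T\|^2}{4\mathtt v^2}+\frac14+\frac{\|X_0\|^2}4\Big).
$$

By convexity of the exponential, $\mathbb E^{\phi_1}e^{\|Z\|^2/(36\mathtt c^2)}\leqslant2^{d/2}$.

Next, let $p=1/(9\mathtt c^2)$ and note that $a\leqslant\mathtt c$. Jensen's inequality, (16), and (17) give

$$
\mathbb E^{\phi_0}e^{\|Z\|^2/(36\mathtt c^2)}\leqslant2^{pd/2}e^{p(a^2+2K)}\leqslant e^{d+K}.
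$$

The inequality $(x+y)^\kappa\leqslant2^{\kappa-1}(x^\kappa+y^\kappa)$ and (20) imply that $\mathsf P^{\phi_\lambda}\leqslant2^{\kappa-1}(\mathsf P^{\phi_0}+\mathsf P^{\phi_1})$. Therefore

$$
\mathbb E^{\phi_\lambda}e^{\|Z\|^2/(36\mathtt c^2)}\leqslant e^{\kappa+d+K}.
$$

By (3) and Jensen's inequality, Lemma B.2 applies to $\phi_\lambda$ with $s^2=18a^2\mathtt c^2(\kappa+d+K)$. Finally,

$$
\begin{aligned}
1+a^2+2\sqrt2\,s&=1+a^2+12a\mathtt c\sqrt{\kappa+d+K}\\
&\leqslant1+a^2+12a\mathtt c\sqrt{1+d+K}+\frac{\kappa-1}2+72a^2\mathtt c^2\leqslant\kappa,
\end{aligned}
$$

so (12) holds for $\phi_\lambda$.

**Step 2: conclusion.** Applying (18) at both ends of the segment, we obtain

$$
\int e^{(\overline{\psi^*}-\overline\psi)/\kappa}\rho_T^\psi\leqslant1,\qquad\mathbb E\,e^{(\overline\psi-\overline{\psi^*})(Y)/\kappa}\leqslant1. \tag{21}
$$

By the Donsker-Varadhan inequality, the first bound gives $\mathbb E[(\overline{\psi^*}-\overline\psi)(Y)]\leqslant\kappa\,\mathsf{KL}(\rho_T^*,\rho_T^\psi)$. In view of (4), this is the right inequality in (10). The left one is the data processing inequality.

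The function $e^{\widetilde\psi/\kappa}$ is a convex combination of functions $e^{\overline\psi/\kappa}$ with $\psi\in\Psi\cup\{0\}$. By the second bound in (21), $\zeta=(\widetilde\psi-\overline{\psi^*})(Y)/\kappa$ satisfies $\mathbb Ee^\zeta\leqslant1$. Since $e^x-1-x\geqslant x^2/(2+|x|)$ for all real $x$,

$$
\kappa\,\mathbb E\frac{\zeta^2}{2+|\zeta|}\leqslant-\kappa\,\mathbb E\zeta .
$$

Now (11) follows from (14). $\square$

### C.2 Proof of Theorem 3

In this proof, $C$ may change from line to line. We use $\rho_0$ only through the bound $\mathbb Ee^{3\|X_0\|^2/8}\leqslant e^{Cd}$, which holds in both cases of the theorem.

**Step 1: an envelope.** Fix $\psi\in\Psi$, and let $U$ be the function from Lemma B.1 for $\overline\psi$ and $c=K$. By (15),

$$
U(x)\leqslant U(0)+\|Ax\|,\qquad U(0)\leqslant\sqrt{2K}+a\,\mathbb E\|X_0\|.
$$

Put $z=\Sigma_T^{-1/2}(y-m_T(0))$. The reference transition density is proportional to $e^{-\|z-Ax\|^2/2}$, and

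$$
\frac{U^2(x)-\|z-Ax\|^2}2\leqslant\frac{U^2(0)}2+a\big(U(0)+\|z\|\big)\|x\|\leqslant C(K+d+\|y\|^2)+\frac{\|x\|^2}8 .
$$

By Jensen's inequality, $\mathbb Ee^{-\|z-AX_0\|^2/2}\geqslant e^{-C(d+\|y\|^2)}$. Bayes' formula now gives

$$
\mathbb E^0\big[e^{U^2(X_0)/2+\|X_0\|^2/4}\,\big|\,X_T=y\big]\leqslant e^{V(y)},\qquad V(y)=C(K+d+\|y\|^2).
$$

Since $\mathrm d\mathsf P^\psi/\mathrm d\mathsf P^0\leqslant e^{U^2(X_0)/2}$, we get $\rho_T^\psi\leqslant e^V\rho_T^0$.

Given $X_T=y$, the law of $X_0$ under $\mathsf P^\psi$ has density $e^{U^2/2}/\mathbb E^0[e^{U^2(X_0)/2}\,|\,X_T=y]\leqslant e^{U^2/2}$ with respect to its law under $\mathsf P^0$. Hence $\mathbb E^\psi[\|X_0\|^2\,|\,X_T=y]\leqslant4V(y)$ by Jensen's inequality.

**Step 2: $\varepsilon$-net argument.** Let $\psi'$ correspond to the net point closest to the parameter of $\psi$. By (16) and the bounds on $U$ from Step 1, applied to $\psi'$,

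$$
\mathbb E^{\psi'}[\|X_T\|^2\,|\,X_0=x]\leqslant C(K+d+\|x\|^2).
$$

We also have

$$
\frac{\rho_T^{\psi'}(y)}{\rho_T^\psi(y)}=e^{(\psi'-\psi)(y)}\,\mathbb E^\psi\Big[\frac{h_\psi(X_0)}{h_{\psi'}(X_0)}\,\Big|\,X_T=y\Big].
$$

Jensen's inequality, (13), and Step 1 yield

$$
\log\frac{\rho_T^\psi(y)}{\rho_T^{\psi'}(y)}\leqslant(\psi-\psi')(y)+\mathbb E^\psi\Big[\log\frac{h_{\psi'}(X_0)}{h_\psi(X_0)}\,\Big|\,X_T=y\Big]\leqslant CL\varepsilon V(y).
$$

Since $\mathbb EV(Y)\leqslant C(K+d)$, some non-random index $j$ satisfies $\mathsf{KL}(\rho_T^*,\rho_T^{\psi_j})\leqslant\Delta_T+C/n$.

**Step 3: aggregation.** For $r=4\mathtt v^2(d+\log n)$,

$$
\mathbb E(\|Y\|^2-r)_+\leqslant4\mathtt v^2\,\mathbb Ee^{(\|Y\|^2-r)/(4\mathtt v^2)}\leqslant4\mathtt v^2/n.
$$

Thus $\mathbb E(V(Y)-\tau)_+\leqslant C/n$ for some $\tau\leqslant C(K+d+\log n)$. Lemma D.1 completes the proof. $\square$

### C.3 Proof of Theorem 4

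**Step 1: construction.** Let $\nu=n\varsigma^2/D$, $\beta^2=c_0\log\nu/\nu$, and $N=\lceil1/\beta\rceil^D$. The absolute constant $c_0$ is chosen in Step 4. If $C$ is large enough, then $\beta\leqslant1/2$ and $\frac D4\log\nu\leqslant\log N\leqslant D\log\nu$. Put

$$
\psi_j(y)=\beta\big(\cos(\omega_j^\top y)-e^{-\|\omega_j\|^2/2}\big),\qquad1\leqslant j\leqslant N,
$$

with the frequencies chosen as follows.

- If $\varsigma=1$, take $\omega_j=(jk,0,\dots,0)$ with $k$ large.
- If $\varsigma=1-e^{-T}$, take unit vectors with $|\omega_j^\top\omega_l|\leqslant1/2$ for $j\ne l$. Independent uniform unit vectors violate this condition with probability at most $N^2e^{-d/8}<1$, so such vectors exist.

Index these functions by a grid with step $2\beta$ in $[-1,1]^D$. We have $\mathcal T_\infty\psi_j=0$ and $|\psi_j|\leqslant2\beta\leqslant1$, so Assumption 4 holds with $L=2$.

By reversibility, $\rho_T^{\psi_j}/\rho_0=e^{\psi_j}\mathcal T_T(1/h_{\psi_j})\in[e^{-2\beta},e^{2\beta}]$. The density $\rho_T^{\psi_j}$ is thus bounded, and it is even. Its Laplace transform satisfies

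$$
\int\cosh(u^\top y)\rho_T^{\psi_j}(y)\,\mathrm dy\leqslant1+e\big(e^{\|u\|^2/2}-1\big)\leqslant e^{e\|u\|^2/2}.
$$

**Step 2: the terminal laws are close.** We claim that $\mathsf{KL}(\rho_T^{\psi_j},\rho_0)\leqslant C_1\beta^2\varsigma^2$ with an absolute constant $C_1$. It suffices to bound the $\chi^2$-divergence, and for $\varsigma=1$ this is immediate from Step 1.

In the other case, write $h=h_{\psi_j}$ and

$$
\frac{\rho_T^{\psi_j}}{\rho_0}-1=e^{\psi_j}\Big(\mathcal T_T\frac1h-\frac1h\Big)-\frac{\mathcal T_Te^{\psi_j}-e^{\psi_j}}h .
$$

Both $e^{\psi_j}$ and $1/h$ are bounded functions of $r=\omega_j^\top y$, and their first two derivatives are $\mathcal O(\beta)$. For any such function $F$, Taylor's formula gives

$$
|\mathcal T_TF(r)-F(r)|\leqslant(1-e^{-T/2})|r|\,\|F'\|_\infty+\frac{1-e^{-T}}2\|F''\|_\infty\lesssim\beta\varsigma(1+|r|).
$$

Squaring and integrating against $\rho_0$ proves the claim.

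**Step 3: the path measures are separated.** Let $\mathsf H^2(\mathsf P,\mathsf Q)=\int(\sqrt{\mathrm d\mathsf P}-\sqrt{\mathrm d\mathsf Q})^2$. The logarithms of the densities (1) lie in $[-1,1]$. Hence, for $j\neq l$ and $u=\psi_j-\psi_l$,

$$
\mathsf H^2(\mathsf P^{\psi_j},\mathsf P^{\psi_l})\geqslant\frac1{4e}\,\mathbb E^0\Big(u(X_T)-\log\frac{h_{\psi_j}(X_0)}{h_{\psi_l}(X_0)}\Big)^2\geqslant\frac1{4e}\,\mathbb E^0\,\mathrm{Var}^0\big(u(X_T)\,|\,X_0\big).
$$

If $\varsigma=1$, the last expectation tends to $\beta^2$ as $k\to\infty$. Indeed, $\mathbb E^0u^2(X_T)\to\beta^2$, while $\mathcal T_Tu\to0$ uniformly.

If $\varsigma=1-e^{-T}$, apply Lemma B.2 with $\psi=0$ and let $s\to0$. The expectation is then at least

$$
\varsigma\,\mathrm{Var}^0\big(u(X_T)\big)=\frac{2\varsigma\beta^2}e\big(\cosh1-\cosh(\omega_j^\top\omega_l)\big)\geqslant0.3\,\varsigma\beta^2 .
$$

In both cases, $\mathsf H^2(\mathsf P^{\psi_j},\mathsf P^{\psi_l})\geqslant\varsigma\beta^2/40$.

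**Step 4: Fano's inequality.** By the uniqueness statement in Section 3, $\mathsf P^{\psi_j}$ is the bridge for the target $\rho_T^{\psi_j}$. Let $\widehat\jmath$ index the measure $\mathsf P^{\psi_l}$ that is closest to $\breve{\mathsf P}$ in the distance $\mathsf H$. By Fano's inequality and Step 2, there is an index $j$ such that, under this target,

$$
\mathbb P(\widehat\jmath\ne j)\geqslant1-\frac{C_1n\beta^2\varsigma^2+\log2}{\log N}\geqslant1-4C_1c_0-\frac{4\log2}{\log\nu}\geqslant\frac12,
$$

provided that $c_0=1/(16C_1)$ and $C$ is large. On the event $\{\widehat\jmath\ne j\}$, the triangle inequality gives

$$
\mathsf{KL}(\mathsf P^{\psi_j},\breve{\mathsf P})\geqslant\mathsf H^2(\mathsf P^{\psi_j},\breve{\mathsf P})\geqslant\frac{\varsigma\beta^2}{160}=\frac{c_0D\log\nu}{160\,n\varsigma}.\qquad\square
$$

## D Auxiliary results

It remains to analyse the recursion (7).

**Lemma D.1.** *Let $f_0,\dots,f_N$ be positive functions with $f_j\leqslant e^Vf_0$ for all $j$, where $V\geqslant0$ and $\mathbb EV(Y)<\infty$. Let $\widetilde f=\mathsf{Agg}(f_0;f_1,\dots,f_N)$. For any fixed $1\leqslant j\leqslant N$ and $\tau\geqslant0$, with probability at least $1-\delta$,*

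$$
\mathbb E\log\frac{f_j(Y)}{\widetilde f(Y)}\leqslant\frac{2+2\log N+8(2+\tau+\log n)\log(1/\delta)}n+\mathbb E(V(Y)-\tau)_+ .
$$

### D.1 Proof of Lemma D.1

Put $B=\tau+\log n$, $\eta=1/(8+4B)$, $u_i=\log(g_j/q_i)$, and $v_i=\min\{u_i,B\}$. All the functions $g_l$ lie between $f_0/n$ and $e^Vf_0$. Hence $|u_i|\leqslant V+\log n$ and $u_i\leqslant v_i+(V-\tau)_+$.

Consider the increasing function

$$
\chi(v)=\log\frac{1+e^v}2=\frac v2+\log\cosh\frac v2 .
$$

By (7), $\sum_i\chi(u_i(Y_i))=\log(Nw_{n+1,j})$. Therefore

$$
\sum_{i=1}^n\chi\big(v_i(Y_i)\big)\leqslant\log N. \tag{22}
$$

Let $v\leqslant B$. Since $\chi\geqslant-\log2\geqslant-B$, we have $|\chi(v)|\leqslant\min\{|v|,B\}$. Integrating the inequality $\tanh x\geqslant x/(1+x)$, valid for $x\geqslant0$, gives

$$
\log\cosh\frac v2\geqslant\frac{v^2}{8+4|v|}\geqslant\frac{\chi^2(v)}{8+4|\chi(v)|}\geqslant\eta\chi^2(v).
$$

Since $e^{-x}\leqslant1-x+x^2$ for $x\geqslant-1$, we conclude that

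$$
e^{-\eta\chi(v)}\leqslant1-\eta\chi(v)+\eta\log\cosh\frac v2=1-\frac{\eta v}2 .
$$

The function $v_i$ depends only on $Y_1,\dots,Y_{i-1}$. Conditioning successively on the past, we obtain

$$
\mathbb E_{Y_1,\dots,Y_n}\exp\Big\{\eta\sum_{i=1}^n\Big(\frac12\mathbb Ev_i(Y)-\chi\big(v_i(Y_i)\big)\Big)\Big\}\leqslant1 .
$$

By Markov's inequality and (22), with probability at least $1-\delta$,

$$
\sum_{i=1}^n\mathbb Ev_i(Y)\leqslant2\log N+\frac2\eta\log\frac1\delta .
$$

Finally, $\log(f_j/g_j)\leqslant-\log(1-1/n)\leqslant2/n$. Concavity of the logarithm then gives

$$
\log\frac{f_j}{\widetilde f}\leqslant\frac2n+\frac1n\sum_{i=1}^nv_i+(V-\tau)_+ .
$$

Taking the expectation over $Y$ finishes the proof. $\square$
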